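\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\ri}{{\rm i}}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{A conformal sum rule and a sharp bound on wave reflection in the half plane with Robin boundary condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how much a submerged obstacle can reflect, over all impedances $Z>0$, the surface waves of the Laplace equation in a half-plane with Robin boundary condition. The obstacle $B$ is compact, carries the Neumann condition, and has finitely many components of arbitrary shape. Regarding the Sommerfeld integral of the Green's function as a function of $Z$, we show that the integral of the scattering phase against $dZ/Z$ is a conformal invariant. If $B$ is connected, this integral equals $\Psi=2\pi\sum_{n\ge1}\ln\coth(2\pi n/\capa B)$, where $\capa B$ is the capacity of $B$ relative to the boundary line. If $B$ is disconnected, it is strictly smaller. We deduce that the reflection coefficient satisfies $\int_0^\infty\arcsin|R(Z)|\,dZ/Z\le\Psi$, with equality if and only if $B$ is a single vertical segment. Closed formulas are given for the vertical plate and the circle.
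\end{abstract}

\section{Introduction}

Harmonic functions in $\R^2_+=\{(x,y):y>0\}$ with $\partial_yu+Zu=0$ on $y=0$ describe small time-harmonic waves on deep water \cite{KMV}. Here $y$ is the depth, and the impedance $Z=\omega^2/g$ is also the wavenumber. A fixed obstacle under the surface splits an incoming wave into a transmitted and a reflected wave, with amplitudes $T(Z)$ and $R(Z)$. A submerged breakwater is meant to make $|R|$ large over a wide band of impedances.

Such problems are usually solved with the half-plane Green's function \cite{Hein,Perez}. Xiang, Wang, Zhang and Cai \cite{XWZC} recently built a fast multipole method on its Sommerfeld integral, and tested it on circles close to the boundary. They split the part that depends on $Z$ into two components $\Phi_2^\pm$, which are summed independently. These components carry the right-going and the left-going waves. An obstacle couples them, and $R$ measures the coupling. This leads to the question studied here: \emph{how much coupling can an obstacle produce when all impedances are taken together, and which obstacle produces the most?} The Sommerfeld integral also suggests where to look. It contains $Z$ only in a Cauchy denominator, and it joins the Neumann problem at $Z=0$ to the Dirichlet problem at $Z=\infty$. These two problems are conformally invariant, although the Robin problem is not.

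Individual shapes have been studied for a long time. Dean \cite{Dean} and Ursell \cite{Ursell} showed that a submerged circle reflects nothing at any frequency, and Evans \cite{Evans} solved the problem for a vertical plate. Kreisel \cite{Kreisel} used conformal mapping to estimate reflection at a fixed frequency in water of finite depth. Kramers--Kronig relations connect the added mass and the damping of a body \cite{KM}. In circuit theory, electromagnetics and acoustics, integral identities over all frequencies limit the bandwidth of a device \cite{Fano,MM,Norris,Rozanov}. We know of no earlier sharp limit of this kind for reflection in deep water.

In this article, we find such a limit. Let $B\subset\R^2_+$ be a compact set with finitely many components, none of them a point, such that $\R^2_+\setminus B$ is connected. Let $\capa B$ be its capacity relative to $y=0$, and put
\begin{equation}\label{Psi}
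\Psi(c)=2\pi\sum_{n=1}^\infty\ln\coth\frac{2\pi n}{c}.
\end{equation}
The scattering phase $\xi(Z)$ is a determination of $\arg T(Z)$ modulo $\pi$. It vanishes at $Z=0$ and is continuous, except for upward jumps at the finitely many impedances that may carry trapped modes. We prove that
\begin{equation}\label{chain}
\int_0^\infty\arcsin|R(Z)|\,\frac{dZ}{Z}\ \le\ \int_0^\infty\xi(Z)\,\frac{dZ}{Z}\ \le\ \Psi(\capa B).
\end{equation}
The second inequality is an equality exactly when $B$ is connected. Thus all connected obstacles of a given capacity have the same total phase. Both are equalities exactly when $B$ is a vertical segment. The vertical plate is therefore the only best reflector of its capacity, and Dean's circle lies at the opposite extreme.

Several ingredients come from earlier work. The relation between a scattering phase and a Fredholm determinant is that of Birman and Krein; see \cite{Yafaev}. Conformal invariance of the normalized determinant of the Dirichlet-to-Neumann map on a compact surface is due to Edward and Wu \cite{EW} and to Guillarmou and Guillop\'e \cite{GG}; see also \cite{KKN}. Our operator $H$ is the Hilbert transform of a domain with holes, as used in impedance tomography \cite{BBK,BS}. For the plate we use an argument of John \cite{John}. For disconnected obstacles we prove a sharp inequality between the eigenvalues of $H$ and the capacity. Its proof is a determinant version of Carleman's area inequality for rings \cite{Carleman}.

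The paper is organized as follows. Section \ref{sec2} reduces the scattering problem to a determinant and proves the sum rule. Section \ref{sec3} proves \eqref{chain} and settles the cases of equality. Section \ref{sec4} contains examples, and Section \ref{sec5} concludes. Two proofs are deferred to the appendices.

\section{The sum rule for Laplace equation in half-plane}\label{sec2}

In this section, we formulate the scattering problem and attach a Fredholm determinant to it. We then compute the determinant at $Z=0$ and derive the sum rule. Inner products are linear in the first argument, and $\varphi\otimes\varphi$ is the operator $\psi\mapsto\langle\psi,\varphi\rangle\varphi$. For the basic properties of trace class determinants we refer to \cite{Simon}.

\subsection{The Green's function and the scattering problem}

Write $\bs r=(x,y)$, $z=x+\ri y$ and $e_\lambda(\bs r)=e^{\ri\lambda x-|\lambda|y}$. The Robin Green's function is $G=G_D+G_Z$ \cite{XWZC}, where
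\begin{equation}\label{green}
G_D(\bs r,\bs r')=\frac1{2\pi}\ln\frac{|z-\overline{z'}|}{|z-z'|},\qquad
G_Z(\bs r,\bs r')=\frac1{2\pi}\int_{\R}\frac{e_\lambda(\bs r)\overline{e_\lambda(\bs r')}}{|\lambda|-Z}\,d\lambda .
\end{equation}
A positive $Z$ in a denominator always stands for $Z+\ri0$. Turning the two halves of the contour through an angle $\pi/4$, we obtain for $Z>0$
\begin{equation}\label{far}
G(\bs r,\bs r')=\ri\, e_{\pm Z}(\bs r)\overline{e_{\pm Z}(\bs r')}+O(|\bs r|^{-1}),\qquad \pm x\ge0,\quad|\bs r|\to\infty .
\end{equation}
This is locally uniform in $\bs r'$, and the remainder has gradient $O(|\bs r|^{-2})$. We use the same letters for these kernels and their integral operators.

An \emph{obstacle} is a nonempty compact set $B\subset\R^2_+$ with finitely many components, none of them a point, such that $\Omega=\R^2_+\setminus B$ is connected. No smoothness is required, so thin plates are included. We put
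\[
\capa B=\inf\Big\{\int|\nabla v|^2:\ v\in C_c^\infty(\R^2_+),\ v\ge1\text{ on }B\Big\},\qquad \tau=\frac{2\pi}{\capa B}.
\]
Fix an open disk $U\supset B$ with $\overline U\subset\R^2_+$, and a real $\chi\in C_c^\infty(U)$ equal to $1$ near $B$. Let $W_0$ be the space of $v\in H^1_{\rm loc}(\Omega)$ with $\nabla v\in L^2(\Omega)$ and $v=0$ on $y=0$. It is a Hilbert space with norm $\|\nabla v\|_{L^2}$, and this norm controls the $L^2$ norm of $v$ on compact subsets of $\Omega$. A harmonic function $u$ satisfies the \emph{Neumann condition} on $B$ if $\nabla u\in L^2(U\cap\Omega)$ and
\begin{equation}\label{neumann}
\int_\Omega\nabla u\cdot\nabla(\chi\bar v)=0\qquad\text{for all }v\in W_0 .
\end{equation}
This does not depend on the choice of $\chi$. If moreover $u$ is harmonic with finite energy in $\Omega$, then
\begin{equation}\label{orth}
\int_\Omega\nabla u\cdot\nabla\bar v=0\qquad\text{for all }v\in W_0,
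\end{equation}
because $(1-\chi)v$ is a limit in $W_0$ of functions in $C_c^\infty(\Omega)$.

The \emph{scattering problem} asks for a harmonic function $u$ in $\Omega$ that satisfies \eqref{neumann} and
\begin{equation}\label{scat}
u=e_Z+Gq\quad\text{outside a compact subset of }\R^2_+,\qquad\text{for some }q\in C_c^\infty(\R^2_+).
\end{equation}
Condition \eqref{scat} expresses both the Robin condition and the radiation condition. By \eqref{far}, there are numbers $T$ and $R$ such that, up to $O(|\bs r|^{-1})$,
\[
u=Te_Z\quad(x\ge0),\qquad u=e_Z+Re_{-Z}\quad(x\le0).
\]
A \emph{trapped mode} is a nonzero solution of the same problem without the term $e_Z$ in \eqref{scat}, whose two wave amplitudes vanish.

We shall also use a conformal \emph{model} of $\Omega$. Repeated use of the Riemann mapping theorem maps $\Omega$ onto a bounded domain whose boundary consists of disjoint analytic Jordan curves \cite[Ch.~6, \S5]{Ahlfors}. By reflection, the map extends conformally across $\gamma=\R\cup\{\infty\}$. We write $\gamma$ for its image too, and call the other curves the inner curves. The capacity and condition \eqref{neumann} are invariant under the map. In the model, \eqref{neumann} says that $u$ is smooth up to the inner curves and has zero normal derivative there. All fluxes of $u$ then vanish, so that
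\begin{equation}\label{split}
u=f+g,\qquad f\text{ and }\bar g\text{ holomorphic},\qquad f-g\text{ constant on each inner curve}.
\end{equation}

\subsection{The determinant and its static value}

Let $\mathcal H$ be the Hilbert space of harmonic functions in $U$ modulo constants, with norm $\|\nabla h\|_{L^2(U)}$. For $h\in\mathcal H$, define $w_h\in W_0$ by
\begin{equation}\label{wh}
\int_\Omega\nabla w_h\cdot\nabla\bar v=-\int_\Omega\nabla h\cdot\nabla(\chi\bar v),\qquad v\in W_0 .
\end{equation}
Then $w_h$ is harmonic, and $u_h=h+w_h$ satisfies the Neumann condition. Thus $w_h$ is the field that $B$ would scatter if $y=0$ carried the Dirichlet condition. Define a bounded operator $P\ge0$ on $\mathcal H$ by
\begin{equation}\label{P}
\langle Ph,k\rangle=\int_B\nabla h\cdot\nabla\bar k+\int_\Omega\nabla w_h\cdot\nabla\overline{w_k}.
\end{equation}
It commutes with complex conjugation and does not depend on $Z$. Put
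\begin{equation}\label{F}
\varphi_\lambda=P^{1/2}e_\lambda,\qquad F(Z)=\frac1{2\pi}\int_\R\frac{\varphi_\lambda\otimes\varphi_\lambda}{|\lambda|-Z}\,d\lambda,\qquad \D(Z)=\det(I-F(Z)).
\end{equation}
We have $\overline{\varphi_\lambda}=\varphi_{-\lambda}$ and $\|\varphi_\lambda\|\le C|\lambda|e^{-c|\lambda|}$ for some $c>0$. In particular, $F(0)$ is of trace class.

\begin{remark}
Let $U$ have center $(0,d)$ and radius $\varrho$. The functions $(2\pi n)^{-1/2}(\ri(z-\ri d)/\varrho)^n$, $n\ge1$, and their conjugates form an orthonormal basis of $\mathcal H$. In this basis $F=P^{1/2}(\mathsf M\oplus\mathsf M)P^{1/2}$, where
\[
\mathsf M_{mn}=2\pi\sqrt{mn}\,\varrho^{m+n}\binom{m+n}{n}\mathcal I_{m+n}(0,2d),\qquad
\mathcal I_n(x,y)=\frac1{2\pi n!}\int_0^\infty\frac{e^{-\lambda y+\ri\lambda x}\lambda^n}{\lambda-Z}\,d\lambda .
\]
Up to scaling, $\mathsf M$ is the multipole-to-local matrix of \cite{XWZC} from the mirror image of $U$ to $U$. Its two copies belong to $\Phi_2^+$ and $\Phi_2^-$, and only $P$ couples them.
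\end{remark}

Let $X$ be the Hilbert space of harmonic functions of finite energy in $\R^2_+$, modulo constants. Let $E:X\to\mathcal H$ be the restriction map. Let $J$ be the self-adjoint involution of $X$ that equals $1$ on holomorphic and $-1$ on antiholomorphic functions. We set
\[
V=E^*PE,\qquad A=I-V,\qquad H=JA .
\]

\begin{lemma}\label{static}
We have $\|F(0)\|<1$. Counted with multiplicity, the eigenvalues of $H$ in $(-1,1)$ form pairs $\pm\tanh\tau_n$ with $0<\tau_1\le\tau_2\le\cdots$, and
\begin{equation}\label{D0}
\D(0)=\prod_n\tanh^2\tau_n .
\end{equation}
The numbers $\tau_n$ depend only on the conformal type of $\Omega$ with its distinguished boundary component $\gamma$. If $B$ is connected, then $\tau_n=n\tau$ for all $n\ge1$.
\end{lemma}

\begin{proof}
The formula $\nabla h=\int(2\pi|\lambda|)^{-1/2}a(\lambda)\nabla e_\lambda\,d\lambda$ identifies $h\in X$ isometrically with $a\in L^2(\R)$. Hence $F(0)=P^{1/2}EE^*P^{1/2}$. It follows that $V\ge0$ is of trace class and has the same nonzero eigenvalues as $F(0)$.

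For $h\in X$, the function $u_h$ is orthogonal to $W_0$ by \eqref{orth}. Since $h=u_h-w_h$ in $\Omega$, \eqref{P} gives $\langle Ah,h\rangle_X=\int_\Omega|\nabla u_h|^2$. This is positive unless the trace of $h$ on $\gamma$ is constant. As $V$ is compact, $\|F(0)\|=\|V\|<1$.

The operator $H$ is thus invertible, with norm at most $1$. It is self-adjoint for the inner product $\langle A\cdot,\cdot\rangle_X$, and
\[
H^2=(I-JVJ)(I-V)
\]
differs from $I$ by a trace class operator. Complex conjugation commutes with $A$ and anticommutes with $J$, so it exchanges the eigenspaces of $H$ for $\mu$ and $-\mu$. Therefore $\det(I-V)^2=\det H^2=\prod_n\tanh^4\tau_n$, which proves \eqref{D0}.

Traces identify $X$ with $H^{1/2}(\gamma)/\mathbb C$. By Green's and Stokes' formulas,
\[
\langle Ah,k\rangle_X=\int_\gamma\bar k\,\partial_{\bs n}u_h\,|dz|,\qquad \langle Jh,k\rangle_X=-\ri\int_\gamma\bar k\,dh .
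\]
So $Hh=\mu h$ means that $u=u_h$ satisfies
\begin{equation}\label{eig}
\partial_{\bs n}u=-\ri\mu\,\partial_{\bs t}u\qquad\text{on }\gamma,
\end{equation}
where $\bs n$ is the outward normal and $\bs t$ is the positive tangent. This eigenvalue problem is conformally invariant.

If $B$ is connected, $\Omega$ is conformally equivalent to the cylinder $0<p<\tau$, $s\in\R/2\pi\mathbb Z$, with $\gamma=\{p=\tau\}$. For each integer $n\ne0$, the function $\cosh(np)e^{\ri ns}$ is an eigenfunction with $\mu=\tanh n\tau$. The traces of these functions are complete in $X$, so $\tau_n=n\tau$.
\end{proof}

\subsection{The scattering phase and the sum rule}

The next theorem connects the determinant with the scattering problem. It is proved in Appendix A.

\begin{theorem}\label{fredholm}
Let $B$ be an obstacle.
\begin{itemize}
\item[(i)] In the trace norm, $F$ is holomorphic for $\im Z>0$, H\"older continuous for $\im Z\ge0$, and $O(|Z|^{-1})$ at infinity. It continues analytically across $(0,\infty)$. The determinant $\D$ is positive on $(-\infty,0]$, and its zeros in $\im Z\ge0$ form a finite set $\mathcal E\subset(0,\infty)$.
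\item[(ii)] For $Z\in(0,\infty)\setminus\mathcal E$, the scattering problem has a unique solution, and
\begin{equation}\label{RT}
T=1+\ri\langle(I-F)^{-1}\varphi_Z,\varphi_Z\rangle,\qquad R=\ri\langle(I-F)^{-1}\varphi_Z,\varphi_{-Z}\rangle .
\end{equation}
\item[(iii)] A trapped mode exists at $Z>0$ if and only if $Z\in\mathcal E$.
\end{itemize}
\end{theorem}

Take the continuous branch of $\ln\D$ on $\{\im Z\ge0\}\setminus\mathcal E$ that vanishes at infinity. The \emph{scattering phase} is
\[
\xi(Z)=-\im\ln\D(Z).
\]
It vanishes for $Z\le0$, and it jumps upward by $m\pi$ at a zero of $\D$ of order $m$.

\begin{lemma}\label{phase}
For $Z\in(0,\infty)\setminus\mathcal E$, the number $Te^{-\ri\xi}$ is real, $|R|^2+|T|^2=1$, and
\begin{equation}\label{pointwise}
\arcsin|R(Z)|\le\xi(Z).
\end{equation}
If $Z$ is sufficiently small and equality holds in \eqref{pointwise}, then $\varphi_Z$ and $\varphi_{-Z}$ are linearly dependent.
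\end{lemma}

\begin{proof}
Define $\Gamma:\mathbb C^2\to\mathcal H$ by $\Gamma(c_1,c_2)=c_1\varphi_Z+c_2\varphi_{-Z}$. By the Plemelj formula,
\begin{equation}\label{plemelj}
F=F_{\rm r}+\tfrac{\ri}{2}\Gamma\Gamma^*,
\end{equation}
where the principal value $F_{\rm r}$ is self-adjoint and commutes with conjugation. The function $\det(I-F_{\rm r}(Z))$ is real analytic and tends to $1$ at infinity, so its zeros are isolated. By continuity we may assume that $I-F_{\rm r}$ is invertible.

Let $\mathsf K=\frac12\Gamma^*(I-F_{\rm r})^{-1}\Gamma$. This Hermitian $2\times2$ matrix has equal diagonal entries, because $\overline{\varphi_Z}=\varphi_{-Z}$. Write its eigenvalues as $\tan\delta_1$ and $\tan\delta_2$, with $|\delta_j|<\pi/2$. By the resolvent identity,
\[
\mathsf S:=I+\ri\Gamma^*(I-F)^{-1}\Gamma=(I-\ri\mathsf K)^{-1}(I+\ri\mathsf K).
\]
So $\mathsf S$ is unitary, with eigenvalues $e^{2\ri\delta_j}$. It is a linear combination of $I$ and $\mathsf K$, so its diagonal entries are equal. Its first column is $(T,R)$ by \eqref{RT}. Hence $|R|^2+|T|^2=1$ and
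\begin{equation}\label{TRdelta}
T=\tfrac12\tr\mathsf S=e^{\ri(\delta_1+\delta_2)}\cos(\delta_1-\delta_2),\qquad |R|=|\sin(\delta_1-\delta_2)| .
\end{equation}

Let $\nu$ be the number of negative eigenvalues of $I-F_{\rm r}$. We claim that
\begin{equation}\label{xidelta}
\xi=\pi\nu+\delta_1+\delta_2 .
\end{equation}
Consider trace class operators $Y$ with $\im Y\ge0$ and $\det(I-Y)\ne0$. Their eigenvalues lie in the closed upper half-plane, so $\det(I-\eta Y)\ne0$ for $\im\eta>0$. Let $-\Xi(Y)$ be the increment of $\arg\det(I-\eta Y)$ as $\eta$ runs from $0$ to $1$ along the upper semicircle. Then $\Xi$ is continuous in the trace norm, and $\Xi(0)=0$. Thus $\Xi(F(Z))$ is a continuous determination of $-\arg\D(Z)$ that vanishes at infinity, and so it equals $\xi(Z)$.

For $Y=F_{\rm r}$, each eigenvalue greater than $1$ contributes $\pi$ to $\Xi$, and the others contribute nothing. Hence $\Xi(F_{\rm r})=\pi\nu$. Along the segment $Y=F_{\rm r}+\frac{\ri t}2\Gamma\Gamma^*$, $0\le t\le1$, we have
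\[
\det(I-Y)=\det(I-F_{\rm r})(1-\ri t\tan\delta_1)(1-\ri t\tan\delta_2)\ne0 .
\]
This proves \eqref{xidelta}. By \eqref{TRdelta}, $Te^{-\ri\xi}$ is real.

The definition of $\mathsf K$ shows that at most $\nu$ of the $\delta_j$ are negative. Since $\pi+\delta_j>|\delta_j|$, we obtain
\[
\xi\ge|\delta_1|+|\delta_2|\ge|\delta_1-\delta_2|\ge\arcsin|R| .
\]
For small $Z$, the operator $I-F_{\rm r}$ is positive definite by Lemma \ref{static}, and so $\delta_1,\delta_2\ge0$. Equality then forces one $\delta_j$ to vanish, which means that $\Gamma$ has a kernel.
\end{proof}

\begin{theorem}\label{sumrule}
For every obstacle,
\begin{equation}\label{sum}
\int_0^\infty\xi(Z)\,\frac{dZ}{Z}=2\pi\sum_n\ln\coth\tau_n .
\end{equation}
In particular, the integral is a conformal invariant of $(\Omega,\gamma)$. If $B$ is connected, it equals $\Psi(\capa B)$.
\end{theorem}

\begin{proof}
Integrate $Z^{-1}\ln\D(Z)$ around a large upper half-disk, indented at $0$ and at the points of $\mathcal E$. The large arc contributes nothing in the limit, since $\ln\D=O(|Z|^{-1})$. Neither do the indentations at $\mathcal E$, where the singularities are logarithmic. The indentation at $0$ contributes $-\ri\pi\ln\D(0)$. Taking imaginary parts gives
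\[
\int_0^\infty\xi(Z)\,\frac{dZ}{Z}=-\pi\ln\D(0),
\]
where the integral converges absolutely by Theorem \ref{fredholm}(i). Now apply Lemma \ref{static}.
\end{proof}

\section{Sharp estimate for the reflection coefficient}\label{sec3}

In this section, we bound the right side of \eqref{sum} in terms of the capacity, and then identify the extremal obstacle. The key estimate is the following lemma, which is proved in Appendix B.

\begin{lemma}\label{major}
If the obstacle $B$ is disconnected, there is $\delta>0$ such that
\[
\tau_1+\dots+\tau_n\ge(1+2+\dots+n)\,\tau+\delta
\]
for every index $n$ of the sequence $(\tau_n)$.
\end{lemma}

\begin{theorem}\label{phasebound}
For every obstacle, $\int_0^\infty\xi(Z)\,dZ/Z\le\Psi(\capa B)$. Equality holds if and only if $B$ is connected.
\end{theorem}

\begin{proof}
By Theorem \ref{sumrule}, it remains to prove strict inequality for disconnected $B$. The function $\phi(t)=\ln\coth t$ is positive, decreasing and convex. So the numbers $c_j=-\phi'(\tau_j)$ are positive and nonincreasing. By Lemma \ref{major}, $s_j=\sum_{k\le j}(\tau_k-k\tau)\ge\delta$. Convexity and summation by parts give
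\[
\sum_{j\le n}\big(\phi(j\tau)-\phi(\tau_j)\big)\ge\sum_{j\le n}c_j(\tau_j-j\tau)=c_ns_n+\sum_{j<n}(c_j-c_{j+1})s_j\ge c_1\delta .
\]
Letting $n\to\infty$ gives $\sum_j\phi(\tau_j)<\sum_j\phi(j\tau)$. Should the sequence $(\tau_j)$ be finite or empty, the same conclusion holds because the remaining terms $\phi(j\tau)$ are positive.
\end{proof}

We next show that \eqref{pointwise} is an equality for a vertical plate. This case has an explicit solution \cite{Evans}, but a direct argument is short.

\begin{lemma}\label{plate}
If $B$ is a vertical segment, then $\mathcal E$ is empty and $\arcsin|R(Z)|=\xi(Z)$ for all $Z>0$.
\end{lemma}

\begin{proof}
We may assume that $B$ lies on $x=0$. The function $e^{-Zy}\cos Zx$ satisfies the Neumann condition, and $B$ has zero area. So $\varphi_{-Z}=-\varphi_Z$ by \eqref{P}, and $R=1-T$ by \eqref{RT}.

Suppose that $u$ is either a trapped mode or a scattering solution with $T=0$. Put $c=0$ in the first case and $c=2$ in the second. Define
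\[
v=u\quad(x>0),\qquad v=u-c\,e^{-Zy}\cos Zx\quad(x<0).
\]
By \eqref{far}, $v=O(|\bs r|^{-1})$ and $\nabla v=O(|\bs r|^{-2})$. Following \cite{John}, let $m(x)=\int_0^\infty v(x,y)e^{-Zy}dy$. The Robin condition gives $m''+Z^2m=0$ for $x\ne0$. Since $m$ tends to zero at $\pm\infty$, it vanishes. Integration by parts then gives $v(x,0)=-\int_0^\infty v_ye^{-Zy}dy$, whence
\begin{equation}\label{john}
Z|v(x,0)|^2\le\frac12\int_0^\infty|v_y(x,y)|^2dy .
\end{equation}

The conformal model shows that $u$ is bounded near the tips of $B$, and that $\nabla u$ has at most inverse square root singularities there. Green's formula in the two quadrants therefore gives
\[
\int_{x\ne0}|\nabla v|^2-Z\int_\R|v(x,0)|^2dx=-\int_0^\infty u_x(0,y)\,\overline{\big(v(0^+,y)-v(0^-,y)\big)}\,dy .
\]
On the plate $u_x=0$, and off the plate the jump of $v$ is $ce^{-Zy}$. So the right side equals $-c\,m'(0^+)=0$. By \eqref{john}, $v=0$. Thus $u$ vanishes for $x>0$, and hence in all of $\Omega$. This is a contradiction.

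We have shown that $\mathcal E$ is empty and $T$ never vanishes. From $|1-T|^2+|T|^2=1$ we get $|T|^2=\re T$. Since $Te^{-\ri\xi}$ is real and nonzero, $T=e^{\ri\xi}\cos\xi$ and $|R|=|\sin\xi|$. Finally, $\xi$ is continuous and nonnegative, $\xi(0)=0$, and $\cos\xi\ne0$. Hence $0\le\xi<\pi/2$, and the claim follows.
\end{proof}

\begin{theorem}\label{main}
For every obstacle $B$,
\begin{equation}\label{mainineq}
\int_0^\infty\arcsin|R(Z)|\,\frac{dZ}{Z}\le2\pi\sum_{n=1}^\infty\ln\coth\frac{2\pi n}{\capa B}.
\end{equation}
Equality holds if and only if $B$ is a vertical segment.
\end{theorem}

\begin{proof}
The inequality follows from Lemma \ref{phase} and Theorem \ref{phasebound}. For a vertical segment it is an equality by Lemma \ref{plate} and Theorem \ref{sumrule}.

Conversely, assume equality. Then $B$ is connected by Theorem \ref{phasebound}. By continuity, \eqref{pointwise} is an equality for all positive $Z\notin\mathcal E$. By Lemma \ref{phase}, for each small $Z>0$ the kernel of $P$ contains a nonzero combination $h$ of $e_Z$ and $e_{-Z}$. The kernel is invariant under conjugation, so we may take $h=\re(e^{\ri\alpha}e^{\ri Zz})$ with $\alpha=\alpha(Z)$ real.

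By \eqref{P}, $w_h=0$, so $h$ itself satisfies the Neumann condition. Points of $\Omega$ that approach $B$ correspond to points that approach the inner curve of the model. Hence \eqref{split} shows that $\im(e^{\ri\alpha}e^{\ri Zz})$ is constant on $\partial B$. For distinct points $z_0,z_1,z_2\in\partial B$, the quotient
\[
\frac{e^{\ri Zz_2}-e^{\ri Zz_0}}{e^{\ri Zz_1}-e^{\ri Zz_0}}=\frac{z_2-z_0}{z_1-z_0}\Big(1+\frac{\ri Z}{2}(z_2-z_1)+O(Z^2)\Big)
\]
is therefore real for all small $Z>0$. Its first two Taylor coefficients are real, and so is their ratio $\ri(z_2-z_1)/2$. Thus $\partial B$, and with it $B$, lies on a vertical line. Being connected, $B$ is a segment.
\end{proof}

\begin{corollary}\label{band}
For every obstacle $B$,
\[
\int_0^\infty\arcsin|R(Z)|\,\frac{dZ}{Z}<\frac{\pi^2}{8}\capa B,
\]
and the constant $\pi^2/8$ cannot be lowered. In particular, if $|R|\ge r_0>0$ on $[Z_1,Z_2]\setminus\mathcal E$, where $0<Z_1<Z_2$, then
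\[
\capa B>\frac{8}{\pi^2}\arcsin(r_0)\,\ln\frac{Z_2}{Z_1}.
\]
\end{corollary}

\begin{proof}
The quotient $\Psi(\capa B)/\capa B=\tau\sum_{n\ge1}\ln\coth n\tau$ is a lower Riemann sum for $\int_0^\infty\ln\coth t\,dt=\pi^2/8$. It tends to this integral as $\tau\to0$. Vertical segments attain every positive capacity, as Example 1 shows.
\end{proof}

\section{Examples}\label{sec4}

In this section, we evaluate the sum rule for two classical obstacles and compare it with two familiar approximations. Gauss's product for the theta constant $\vartheta_4(q)=\sum_{n\in\mathbb Z}(-1)^nq^{n^2}$ and Jacobi's transformation give
\begin{equation}\label{theta}
\Psi(c)=-2\pi\ln\vartheta_4(e^{-4\pi/c})=\frac{\pi^2}{8}c-\pi\ln c+O(e^{-\pi c/2}),\qquad c\to\infty .
\end{equation}

\medskip\noindent{\bf Example 1:} Let $B=\{0\}\times[a,b]$ with $0<a<b$. Let $K$ and $K'$ be the complete elliptic integrals of modulus $k=a/b$ and of the complementary modulus. The map $\int((z^2+a^2)(z^2+b^2))^{-1/2}dz$ takes $\Omega$ onto a cylinder of circumference $2K'/b$ and height $K/b$. Hence $\capa B=2K'/K$, which takes every positive value. For $q=e^{-\tau}$ we have
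\[
\vartheta_4(q^2)^2=\vartheta_3(q)\vartheta_4(q)=\frac{2K'\sqrt k}{\pi}=\frac{\sqrt{ab}}{\operatorname{AGM}(a,b)},
\]
where $\operatorname{AGM}$ is the arithmetic-geometric mean. Theorem \ref{main} now gives
\[
\int_0^\infty\arcsin|R(Z)|\,\frac{dZ}{Z}=\pi\ln\frac{\operatorname{AGM}(a,b)}{\sqrt{ab}} .
\]

\medskip\noindent{\bf Example 2:} Let $B$ be a disk of radius $a$ with center at depth $d>a$, so that $\cosh\tau=d/a$. Here $R\equiv0$ and there are no trapped modes \cite{Dean,Ursell}. Hence $T=e^{\ri\xi}$, and the continuous argument of $T$ that vanishes at $Z=0$ satisfies
\[
\int_0^\infty\arg T(Z)\,\frac{dZ}{Z}=2\pi\sum_{n=1}^\infty\ln\coth\Big(n\operatorname{arccosh}\frac da\Big).
\]
Since capacity is monotone, the same number bounds the left side of \eqref{mainineq} for every obstacle contained in the disk. The circles nearest to the boundary in \cite[Example 2]{XWZC} have $a=1$ and $d=1.01$. For one such circle, $\capa B\approx44.466$, and by \eqref{theta} the integral is about $42.94$.

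\medskip\noindent{\bf Example 3:} The following two checks are formal and are not used in any proof. For a small disk, the first order approximation to \eqref{RT} is $\xi\approx4\pi(Za)^2e^{-2Zd}$. Its integral against $dZ/Z$ is $\pi a^2/d^2$, which agrees with the leading term $4\pi e^{-2\tau}$ of $\Psi$. For a long obstacle covered by a thin layer of depth $d(x)$, the ray approximation is $\xi\approx\int(\kappa-Z)\,dx$, where $\kappa\tanh\kappa d=Z$. At each $x$,
\[
\int_0^\infty(\kappa-Z)\,\frac{dZ}{Z}=\frac1d\int_0^\infty\frac{2t\,dt}{\sinh2t}=\frac{\pi^2}{8d}.
\]
Since $\capa B\approx\int dx/d(x)$, this agrees with the leading term of \eqref{theta}.

\section{Conclusion}\label{sec5}

In this paper, we have shown that averaging the scattering phase over the impedance restores the conformal invariance that the Robin condition destroys. For a connected submerged Neumann obstacle, the average depends only on the capacity. Among submerged Neumann obstacles of a given capacity with finitely many components, vertical plates are the only maximizers of $\int_0^\infty\arcsin|R|\,dZ/Z$. The sum rule also gives an exact test for half-plane solvers on connected obstacles of any shape, since it compares a sweep over all impedances with one electrostatic computation.

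We have not decided whether disks are the only obstacles for which the left side of \eqref{mainineq} vanishes. Finite depth and surface-piercing obstacles are also left for future work.

\section*{Appendix A. Proof of Theorem \ref{fredholm}}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}
We begin with (i). Write
\[
F(Z)=\frac1{2\pi}\int_0^\infty\frac{\rho(t)}{t-Z}\,dt,\qquad \rho(t)=\varphi_t\otimes\varphi_t+\varphi_{-t}\otimes\varphi_{-t}.
\]
On $t\ge0$, the density $\rho$ is the restriction of an entire function with values in the trace class. It is $O(t^2)$ at zero, and it decays exponentially together with its derivative. Extended by zero to $t<0$, it is of class $C^1$. By the Plemelj--Privalov estimate, the Cauchy integrals of $\rho(t)$ and $t\rho(t)$ are bounded and H\"older continuous in $\im Z\ge0$. The bound for the second shows that $ZF(Z)$ is bounded. A local deformation of the contour continues $F$ across $(0,\infty)$.

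If $\im Z>0$ and $\psi=F(Z)\psi$, then
\[
0=\im\langle F(Z)\psi,\psi\rangle=\frac{\im Z}{2\pi}\int_0^\infty\frac{\langle\rho(t)\psi,\psi\rangle}{|t-Z|^2}\,dt .
\]
So $\rho(t)\psi=0$ for all $t$, and $\psi=0$. Hence $\D(Z)\ne0$. If $Z\le0$, then $0\le F(Z)\le F(0)$, and $\D(Z)>0$ by Lemma \ref{static}. The zeros on $(0,\infty)$ are isolated. They accumulate neither at $0$ nor at infinity, where $\D\to1$. This proves (i).

Next, we replace the obstacle by an equivalent source. For $h$ harmonic in $\R^2_+$, put
\[
q_h=-\Delta\big((1-\chi)u_h\big)=2\nabla\chi\cdot\nabla u_h+u_h\Delta\chi\in C_c^\infty(U\cap\Omega).
\]
The function $(1-\chi)u_h-h=(1-\chi)w_h-\chi h$ has finite energy and vanishes on $y=0$. Hence
\begin{equation}\label{source}
(1-\chi)u_h=h+G_Dq_h .
\end{equation}
For $k\in\mathcal H$, integration by parts gives
\[
\int q_h\bar k=\int_\Omega\nabla u_h\cdot\nabla(\chi\bar k)-\int_\Omega\nabla(\chi h)\cdot\nabla\bar k-\int_\Omega\nabla(\chi w_h)\cdot\nabla\bar k .
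\]
The first term vanishes by \eqref{neumann}. The second, with its sign, equals $\int_B\nabla h\cdot\nabla\bar k$, because $k$ is harmonic in $U$. The third, with its sign, equals $\int_\Omega\nabla w_h\cdot\nabla\overline{w_k}$ by \eqref{wh}. Thus
\begin{equation}\label{moments}
\int q_h\bar k=\langle Ph,k\rangle .
\end{equation}
Fix $Z>0$ and define
\[
\mathcal K\psi=\frac1{2\pi}\int_\R\frac{\langle\psi,\varphi_\lambda\rangle}{|\lambda|-Z}\,e_\lambda\,d\lambda,\qquad\psi\in\mathcal H .
\]
This function is harmonic in $\R^2_+$, and $P^{1/2}\mathcal K=F(Z)$. By \eqref{green} and \eqref{moments}, $G_Zq_h=\mathcal KP^{1/2}h$.

Consider the scattering problem with incident wave $ce_Z$, where $c\in\{0,1\}$. We claim that its solutions are exactly the functions $u_h$ with
\begin{equation}\label{LS}
h=ce_Z+\mathcal KP^{1/2}h .
\end{equation}
If \eqref{LS} holds, then $(1-\chi)u_h=ce_Z+Gq_h$ by \eqref{source}, so $u_h$ is a solution. Conversely, let $u$ be a solution. Since $G(-\Delta v)=v$ for $v\in C_c^\infty(\R^2_+)$, we can change $q$ in \eqref{scat} so that $(1-\chi)u=ce_Z+Gq$ everywhere. Put $h=ce_Z+G_Zq$. Then $u-h=G_Dq+\chi u$ belongs to $W_0$. So $u-u_h\in W_0$ is harmonic and satisfies the Neumann condition, and it vanishes by \eqref{orth}. Hence $q=q_h$, and \eqref{LS} holds. By \eqref{source}, $u_h$ determines $h$.

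The substitutions $\psi=P^{1/2}h$ and $h=ce_Z+\mathcal K\psi$ make \eqref{LS} equivalent to
\[
(I-F(Z))\psi=c\varphi_Z .
\]
By \eqref{far} and \eqref{moments}, the field $Gq_h$ carries the wave $\ri\langle\psi,\varphi_{\pm Z}\rangle e_{\pm Z}$ on the side $\pm x\ge0$. This proves (ii). For $c=0$, a nonzero solution exists exactly when $Z\in\mathcal E$. The Plemelj formula then gives
\[
0=2\im\langle F(Z)\psi,\psi\rangle=|\langle\psi,\varphi_Z\rangle|^2+|\langle\psi,\varphi_{-Z}\rangle|^2 ,
\]
so the solution is a trapped mode. This proves (iii).
\end{proof}

\section*{Appendix B. Proof of Lemma \ref{major}}
\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}

\begin{proof}
We first prove an inequality on circles. Let $\Sigma$ be a disjoint union of finitely many circles, with lengths $\ell_i$ that add up to $2\pi$ and arc length $s$. Let $L=-\ri\,d/ds$, and let $\sigma_1\le\sigma_2\le\cdots$ be its positive eigenvalues. The number of them in $(0,\sigma]$ is $\sum_i\lfloor\sigma\ell_i/2\pi\rfloor\le\sigma$. Hence
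\begin{equation}\label{count}
\sigma_j\ge j,\qquad\text{and}\quad\sigma_1>1\text{ if $\Sigma$ is disconnected}.
\end{equation}
Let $\phi_1,\dots,\phi_n$ be smooth functions on $\Sigma$. Put $M=[\langle L\phi_k,\phi_j\rangle]$ and $Q=[\langle L\phi_k,L\phi_j\rangle]$. If $M$ is positive definite, then
\begin{equation}\label{trace}
\tr(M^{-1}Q)\ge\sigma_1+\dots+\sigma_n .
\end{equation}
Indeed, let $\beta_1\le\dots\le\beta_n$ be the eigenvalues of $M^{-1}Q$. The first $j$ eigenvectors give a $j$-dimensional space of combinations $\phi$ of the $\phi_k$ on which $\|L\phi\|^2\le\beta_j\langle L\phi,\phi\rangle$. Some nonzero $\phi$ in this space is orthogonal to the eigenfunctions of $L$ for $\sigma_1,\dots,\sigma_{j-1}$. Every remaining eigenvalue $\sigma$ of $L$ satisfies $\sigma\le0$ or $\sigma\ge\sigma_j$, and in both cases $\sigma^2\ge\sigma_j\sigma$. So $\|L\phi\|^2\ge\sigma_j\langle L\phi,\phi\rangle$. Since $\langle L\phi,\phi\rangle>0$, we get $\beta_j\ge\sigma_j$, and \eqref{trace} follows.

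We now work in the conformal model of $\Omega$. Let $p$ be the harmonic function that equals $0$ on the inner curves and $\tau$ on $\gamma$. Its total flux is $\tau\capa B=2\pi$. It has finitely many critical points, none of them on the boundary. Let $s$ be its local conjugate, and orient the level set $\gamma_t=\{p=t\}$ by increasing $s$. For a regular value $t$, this set is a union of circles of total $s$-length $2\pi$. We denote the corresponding eigenvalues of $L$ by $\sigma_j(t)$. As $B$ is disconnected, so is $\gamma_t$ for small $t$. By \eqref{count},
\begin{equation}\label{gap}
\delta:=\int_0^\tau(\sigma_1(t)-1)\,dt>0 .
\end{equation}

Let $u_1,\dots,u_n$ be eigenfunctions of \eqref{eig} for $\mu_j=\tanh\tau_j$, linearly independent modulo constants. Split $u_j=f_j+g_j$ as in \eqref{split}. Since $\nabla f_k\cdot\nabla\overline{g_j}=0$, both parts have finite energy. On $\gamma$ we have $\partial_{\bs n}f_j=-\ri\partial_{\bs t}f_j$ and $\partial_{\bs n}g_j=\ri\partial_{\bs t}g_j$. So \eqref{eig} reads $\partial_{\bs t}(f_j-g_j)=\mu_j\partial_{\bs t}(f_j+g_j)$, that is,
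\begin{equation}\label{glue}
g_j=e^{-2\tau_j}f_j+\text{const}\qquad\text{on }\gamma .
\end{equation}
The reflection of $g_j$ across $\gamma$ is holomorphic. By \eqref{glue} and Weyl's lemma, $f_j$ and $g_j$ therefore extend analytically across $\gamma$. They are thus smooth on the closure of the model.

For $0\le t\le\tau$, define Hermitian $n\times n$ matrices by
\[
M_{jk}(t)=-\ri\int_{\gamma_t}\overline{f_j}\,df_k,\qquad N_{jk}(t)=-\ri\int_{\gamma_t}\overline{g_j}\,dg_k .
\]
These integrals do not change when locally constant functions on $\gamma_t$ are added to the $f_j$ or the $g_j$. Hence \eqref{split} and \eqref{glue} give
\begin{equation}\label{ends}
N(0)=M(0),\qquad N(\tau)=\Theta M(\tau)\Theta,\qquad\Theta=\operatorname{diag}(e^{-2\tau_j}).
\end{equation}
By Stokes' formula,
\begin{equation}\label{stokes}
M_{jk}(t)-M_{jk}(0)=\int_{p<t}\nabla f_k\cdot\nabla\overline{f_j},\qquad
N_{jk}(t)-N_{jk}(0)=-\int_{p<t}\nabla g_k\cdot\nabla\overline{g_j}.
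\end{equation}
It follows that $C=M(\tau)-N(\tau)$ is the Gram matrix of the $\nabla u_j$, and so is positive definite. By \eqref{ends},
\[
M(\tau)=\sum_{m\ge0}\Theta^mC\,\Theta^m>0 .
\]
Together with \eqref{ends} and \eqref{stokes}, this yields
\[
0<N(\tau)\le N(t)\le N(0)=M(0)\le M(t),\qquad0\le t\le\tau .
\]

The matrices $M$ and $N$ are continuous, and continuously differentiable at regular values of $p$. Computing \eqref{stokes} in the conformal coordinate $p+\ri s$, we find
\[
M_{jk}'(t)=2\int_{\gamma_t}Lf_k\,\overline{Lf_j}\,ds,\qquad N_{jk}'(t)=-2\int_{\gamma_t}Lg_k\,\overline{Lg_j}\,ds .
\]
Since $M(t)$ and $N(t)$ are both positive definite, \eqref{trace} applies to the $f_j$ and also to the $g_j$. It gives
\[
\frac{d}{dt}\ln\frac{\det M(t)}{\det N(t)}=\tr(M^{-1}M')-\tr(N^{-1}N')\ge4\sum_{j=1}^n\sigma_j(t).
\]
By \eqref{ends}, the logarithm equals $0$ at $t=0$ and $4\sum_{j\le n}\tau_j$ at $t=\tau$. Integrating, and using \eqref{count} and \eqref{gap}, we conclude that
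\[
\sum_{j=1}^n\tau_j\ge\int_0^\tau\sum_{j=1}^n\sigma_j(t)\,dt\ge\delta+\tau\sum_{j=1}^nj .\qedhere
\]
\end{proof}

\end{document}
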